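# Fully Dynamic Earth Mover's Distance in High Dimensions without Nearest Neighbor Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two multisets $A,B\subset\mathbb R^d$ of at most $n$ points change by insertions and deletions, and we wish to track the Earth Mover's distance (EMD) between them. For the Euclidean metric we maintain an $O((\log\log n)^4)$-approximation in $\tilde O(d)$ worst-case time per update. The best published dynamic algorithms for high dimensions use tree embeddings and lose at least a logarithmic factor, even with update time $n^{\epsilon}$. Our ratio is also far smaller than the one known at the same update time for the Chamfer distance, the usual cheap substitute for EMD. The algorithm splits the distance scales into $O(\log\log n)$ windows and re-estimates each window in less time than the updates need to change it. It extends to $\ell_p$ for every fixed $p\in(1,2]$, and to $\ell_1$ with an additional factor $O(\log d)$.

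## 1 Introduction

The Earth Mover's distance between multisets $A,B\subset\mathbb R^d$ of equal size is
$$\mathrm{EMD}(A,B)=\min_{\pi}\sum_{a\in A}\|a-\pi(a)\|_p ,$$
where $\pi$ ranges over the bijections from $A$ to $B$. It is expensive to compute, so applications often replace it by the Chamfer distance $\sum_{a\in A}\min_{b\in B}\|a-b\|_p$.

Goranci, Jiang, Kiss, Szilagyi and Yang [GJK+25a] studied this substitute for point sets that undergo insertions and deletions. They reduce it to approximate nearest neighbor search. In high-dimensional Euclidean space they obtain an $O(1/\epsilon)$-approximation with update time $\tilde O(dn^{\epsilon^2}\epsilon^{-4})$. At update time $\tilde O(d)$, this gives a ratio of order $\sqrt{\log n/\log\log n}$. A dependence on nearest neighbors is unavoidable, because for $A=\{q\}$ the Chamfer distance is the distance from $q$ to $B$.

The published bounds for EMD itself are weaker. Randomly shifted quadtrees give a polylogarithmic ratio with polylogarithmic overhead [Ind04, AIK08]. The dynamic tree embedding of [GJK+25b] gives ratio $O_\epsilon(\log n)$ with update time $\tilde O(n^\epsilon+d)$, and logarithmic distortion is optimal for tree embeddings. This leaves a basic question: *can the distance that Chamfer stands in for be maintained quickly, without paying either for a tree embedding or for nearest neighbor search?*

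We show that it can. As in [GJK+25a], the points lie in $[U]^d$ with $U=\mathrm{poly}(n)$. We also assume that $d\le\mathrm{poly}(n)$, that both sets start empty, and that the updates do not depend on the algorithm's random choices.

**Theorem 1.** *Let $p\in[1,2]$ and $\kappa=\min\{1/(p-1),\log(2d)\}$. There is a randomized algorithm that supports insertions and deletions in multisets $A,B$ of size at most $n$ in worst-case time $O(d\log^3 n)+\log^{O(1)}n$. It maintains a number that, at any given time with $|A|=|B|$, is with high probability an $O(\kappa(\log\log n)^4)$-approximation to $\mathrm{EMD}(A,B)$ under the $\ell_p$ norm. For the Euclidean norm the ratio is $O((\log\log n)^4)$.*

In the Euclidean case this improves the ratio of [GJK+25b] exponentially and removes the term $n^\epsilon$ from the update time. The same guarantee for the Chamfer distance would yield $\mathrm{poly}(\log\log n)$-approximate nearest neighbor distances with $\tilde O(d)$ time per operation, which is well beyond known hashing bounds. In terms of known algorithms, EMD is therefore the easier of the two distances to maintain in high dimensions. We do not claim an unconditional separation.

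Like [GJK+25a], we maintain a value and not an assignment. The result is asymptotic: the constants, including the exponent of the logarithm in the update time, are large.

### 1.1 Technical Contribution

**Windows that change slowly.** Guess the answer and scale it to $1$. After rounding to a random grid of side $\rho$, points of $A$ and $B$ in the same cell cancel, and only about $N=1/\rho$ points survive. Now truncate transport costs at $\rho^{1-\delta}$, for a small constant $\delta$. We call the resulting instance a *window*. One update changes its value by at most $\rho^{1-\delta}$, so an estimate stays valid for about $N^{1-\delta}$ updates. An estimator running in time $N^{1-\Omega(1)}$ can therefore be spread over those updates.

The next window starts at $\rho^{1-\delta}$, so $O(\log\log n)$ windows cover all scales. We show that each window can be projected to a dimension $k$ that is a small multiple of its own $\log N$. This needs care, because $N$ may be much smaller than $n$ and the surviving points depend on the projection.

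**A sublinear estimator for one window.** We give each point a radius, roughly its distance to a region of mass $\sqrt N$. Transport at larger scales takes place on $2^{O(k)}\sqrt N$ sites and can be learned by sampling. Transport at much smaller scales splits into cells with $2^{O(k)}\sqrt N$ points, and we solve a sample of these cells. Only $O(\log k)$ scales per point remain.

**The remaining scales.** Partitioning space at these scales would lose a factor polynomial in $k$. We instead give local access to a near-optimal flow on the lattice $\mathbb Z^k$. The flow is improved by cancelling short cycles that mostly follow it. We show that any approximately maximal packing of such cycles removes a constant fraction of the excess cost. Hence only a few nested local computations are needed.

### 1.2 Related Work

In the plane, [GKP+25] maintains an $O(1/\epsilon)$-approximate matching with update time $O(n^\epsilon)$, by an approach that is exponential in the dimension. In the static high-dimensional setting, see [BIJ+23] for the Chamfer distance, [CJLW22] for a refined analysis of quadtrees for EMD, and [BCJW25] for a reduction from EMD to closest pair.

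Several of our ingredients have precedents.

- Splitting EMD into ranges of scales and sampling the subproblems is due to Indyk [Ind07] in the plane.
- Lazy recomputation [GP13], and its combination with sublinear-time estimators [Beh23, BKSW23], are standard in dynamic matching.
- Stable projections were used for sketching in [Ind06].
- Rounding at a random scale proportional to the distance from a set is a device from Lipschitz extension [LN05].
- Nested local improvement goes back to Nguyen and Onak [NO08]. Lemma 12 adapts the sampled weight-doubling method of [GU19, KMNT20] to set systems with capacities.

## 2 Preliminaries

A value $\tilde\mu$ is an $\alpha$-approximation to $v$ if $\tilde\mu\le v\le\alpha\tilde\mu$. Logarithms are binary, and $n$ is larger than a suitable constant. We use a real RAM with the floor function that can sample uniform and stable random variables. The lattice $\mathbb Z^k$ carries the $\ell_1$ metric unless stated otherwise.

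A *measure* $\nu$ on a metric space $(\mathcal X,D)$ is a finitely supported real function. Its *mass* is $|\nu|=\sum_x|\nu(x)|$. We write $\delta_x$ for a unit point mass, $\langle f,\nu\rangle=\sum_x f(x)\nu(x)$, and $\Psi\nu=\sum_x\nu(x)\delta_{\Psi(x)}$ for a map $\Psi$.

**Definition 2 (Truncated transport norm).** For $r>0$, let
$$\|\nu\|_r=\max\{\langle f,\nu\rangle: f\text{ is 1-Lipschitz and }|f|\le r\}.$$

Linear programming duality gives
$$\|\nu\|_r=\min\Big\{\sum_{x,y}w_{xy}D(x,y)+r|\eta|\ :\ \nu=\sum_{x,y}w_{xy}(\delta_x-\delta_y)+\eta,\ w\ge0\Big\}.\tag{1}$$
Bounded Lipschitz functions extend from any subset with the same bounds. Hence some optimal decomposition in (1) uses only points of the support of $\nu$. On $\mathbb Z^k$ we may instead require all pairs $x,y$ to be adjacent, by subdividing along lattice paths. The definition also gives
$$\|\nu\|_r\le r|\nu|,\qquad \|\nu\|_h\le\|\nu\|_r\le (r/h)\|\nu\|_h\quad(h\le r).\tag{2}$$

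For an integer $c$, a ball of radius $ck$ in $\mathbb Z^k$ has at most $2^k\binom{ck+k}{k}\le2^{(c+2)k}$ points. Thus a ball of radius $O(ks)$ contains $2^{O(k)}$ points of any translate of $s\mathbb Z^k$, and they can be listed in time $2^{O(k)}$.

**Lemma 3 (Static solver).** *Let $r=k2^L$ for an integer $0\le L\le k$. Let $\nu$ be an integer measure on $\mathbb Z^k$ with $m$ support points and mass $2^{O(k^2)}$. A value in $[\|\nu\|_r,5\|\nu\|_r]$ can be computed deterministically in time $2^{O(k)}m^{3/2}$.*

*Proof.* For $0\le i\le L$, join each support point $x$ to its rounding $2^i\lfloor x/2^i\rfloor$. Join two roundings with the same $i$ if their distance is at most $4k2^i$. These edges have their $\ell_1$ lengths. Finally, join all support points to an extra vertex by edges of length $r$.

Consider support points at distance $t$. If $t<k$, they are joined directly. If $t\ge2r$, they have a path of length $2r$ through the extra vertex. Otherwise $k2^i\le t<k2^{i+1}$ for some $i\le L$, and their roundings give a path of length at most $t+4k2^i\le5t$.

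By (1), the minimum cost of routing $\nu$, with the extra vertex absorbing the imbalance, lies in the stated interval. The graph has $M=2^{O(k)}m$ edges. A minimum-cost flow with integer data bounded by $H$ can be found deterministically in time $M^{1+o(1)}\log^2H$ [BCK+23]. ∎

### 2.1 Random Projections and Rounding

Let $p\in(1,2]$, and let $\xi$ have characteristic function $e^{-|t|^p}$. If $g\in\mathbb R^d$ has independent entries distributed as $\xi$, then $\langle g,x\rangle$ is distributed as $\|x\|_p\,\xi$. By Fourier inversion, the density of $\xi$ is at most $\Gamma(1+1/p)/\pi\le1/\pi$. Its first absolute moment is
$$\beta:=\mathrm E|\xi|=\tfrac2\pi\Gamma(1-1/p)=O(1/(p-1)).$$

Replacing $p$ by $\max\{p,1+1/\log(2d)\}$ changes all distances by a factor of at most $2$. We make this replacement, so from now on $p>1$ and $\beta=O(\kappa)=O(\log n)$.

For $u$ uniform in $[0,1)$ and real $a,b$,
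$$\mathrm E\,\big|\lfloor a+u\rfloor-\lfloor b+u\rfloor\big|=|a-b|.\tag{3}$$
The same holds if $a,b$ are multiples of $1/t$ and $u$ is uniform in $\{0,1/t,\dots,(t-1)/t\}$.

## 3 Dynamic Algorithm

We first solve a gap problem with constant success probability. Section 3.4 derives Theorem 1 from it.

**Theorem 4.** *There is an $\alpha=O(\beta(\log\log n)^4)$ such that, for any $V>0$, a bit can be maintained in worst-case update time $O(d\log n)+\log^{O(1)}n$ with the following guarantee. Fix a time at which $|A|=|B|$ and $\mathrm{EMD}(A,B)\le V$. With probability at least $3/4$, the bit is $1$ if $\mathrm{EMD}(A,B)>V/2$, and it is $0$ if $\mathrm{EMD}(A,B)<V/\alpha$.*

The main subroutine is the following, proved in Section 4.

**Lemma 5 (Sublinear estimator).** *There is an absolute constant $c_1$ with the following property. Let $2^k\ge\log n$, $1\le N\le2^{k^2}$, and $r=k2^L$ for an integer $0\le L\le k$. An integer measure $\nu$ on $\mathbb Z^k$ of mass at most $2n$ can be stored deterministically under unit changes, in worst-case time $\mathrm{poly}(k,\log n)$ per change, so that earlier versions remain accessible. On a version with $|\nu|\le N$, a randomized query takes time $2^{c_1k}N^{3/4}$ and returns $X$ such that, with probability at least $2/3$,*
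$$\|\nu\|_r-4^{-k}N\le X\le O(\log^3k)\,\|\nu\|_r+4^{-k}N .$$

### 3.1 Algorithm description

Scale the input so that $V=1$, and put $\mu=\sum_{a\in A}\delta_a-\sum_{b\in B}\delta_b$. Fix an integer constant $C\ge4c_1+15$, and let $\gamma=2^{-10(C+1)}$. Define
$$k_0=\lceil\log n\rceil,\qquad k_{j+1}=k_j-\lfloor k_j/C\rfloor,$$
and stop at the first index $J$ with $k_J\le20\log\log n$. Then $J=O(\log\log n)$. The $k_j$ are distinct integers larger than $10\log\log n$, so
$$\sum_{j\le J}\beta\,k_j^3\,2^{-k_j}=o(1).\tag{4}$$

Window $j\le J$ has grid side, mass bound and epoch length
$$\rho_j=2^{-Ck_j},\qquad N_j=2^{(C+1)k_j},\qquad T_j=2^{(C-3)k_j}.$$
Put $\rho_{J+1}=1$. For $j<J$ we have $\rho_{j+1}/\rho_j=2^{L_j}$ for an integer $L_j\le k_j$.

At initialization we make three independent random choices:

- stable vectors $g_1,\dots,g_{k_0}$ as in Section 2.1;
- shifts $z_1,\dots,z_{k_0}$, uniform in $[0,\rho_J)$;
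- sets $[k_0]=I_0\supset I_1\supset\dots\supset I_J$, where $I_{j+1}$ is a uniform subset of $I_j$ of size $k_{j+1}$.

Define a map $\Psi_j:\mathbb R^d\to\mathbb Z^{I_j}$ and a metric $D_j$ on $\mathbb Z^{I_j}$ by
$$\Psi_j(x)=\Big(\Big\lfloor\frac{\langle g_i,x\rangle+(z_i\bmod\rho_j)}{\rho_j}\Big\rfloor\Big)_{i\in I_j},\qquad D_j(u,v)=\frac{\rho_j}{k_j}\|u-v\|_1 .$$
Let $\nu_j=\Psi_j\mu$. The *value* of window $j$ is $W_j=\|\nu_j\|_{\rho_{j+1}}$, taken in the metric $D_j$. For $j<J$, this is $\rho_j/k_j$ times the norm $\|\nu_j\|_{r_j}$ in the $\ell_1$ metric, where $r_j=k_j2^{L_j}$.

#### 3.1.1 Handling an Update

When a point $x$ is inserted or deleted, we change $\nu_j$ at $\Psi_j(x)$ for every $j$.

For $j<J$, the measure $\nu_j$ is stored using Lemma 5 with parameters $(k_j,N_j,r_j)$. The updates are divided into epochs of length $T_j$. During an epoch we run $O(\log n)$ independent queries on the version of $\nu_j$ from the start of that epoch, spreading the work evenly. At the end of the epoch we set $X_j$ to $\rho_j/k_j$ times their median. If that version has mass above $N_j$, we set $X_j=0$ instead. Initially $X_j=0$.

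For $j=J$, we compute $X_J=W_J$ exactly after every update if $|\nu_J|\le N_J$. Otherwise we set $X_J=0$.

#### 3.1.2 Answering Queries

The bit is $1$ exactly when $\sum_{j\le J}X_j>\gamma/200$.

### 3.2 Correctness Analysis

Fix a time with $|A|=|B|$ and $\mathrm{OPT}:=\mathrm{EMD}(A,B)\le1$, and fix an optimal matching. Nothing is assumed about earlier times. The main step is the following lemma.

**Lemma 6.** *With probability at least $0.8$, all of the following hold.*

1. *$|\nu_j|\le N_j/2$ for every $j$.*
2. *$\sum_jW_j\le10\beta(J+1)\,\mathrm{OPT}$.*
3. *If $\mathrm{OPT}>1/2$, then $\sum_jW_j>\gamma/100$.*

Let $\mathcal F_j$ be the $\sigma$-field generated by all the $g_i$, the sets $I_0,\dots,I_j$, and the residues $z_i\bmod\rho_j$. It determines $\nu_0,\dots,\nu_j$. We first show that passing to the next window preserves distances in expectation.

**Claim 7.** *We have $\mathrm E\,D_j(\Psi_jx,\Psi_jy)=\beta\|x-y\|_p$. For $j<J$ there is a random map $\Phi_j$ with $\Psi_{j+1}=\Phi_j\circ\Psi_j$ and*
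$$\mathrm E\big[D_{j+1}(\Phi_ju,\Phi_jv)\mid\mathcal F_j\big]=D_j(u,v).$$

*Proof.* The first statement follows from (3) and stability. For the second, write $z_i\bmod\rho_{j+1}=(z_i\bmod\rho_j)+\rho_j\zeta_i$. Given $\mathcal F_j$, the integer $\zeta_i$ is uniform in $\{0,\dots,2^{L_j}-1\}$. The map
$$\Phi_j(u)=\big(\lfloor(u_i+\zeta_i)/2^{L_j}\rfloor\big)_{i\in I_{j+1}}$$
satisfies $\Psi_{j+1}=\Phi_j\circ\Psi_j$. Each coordinate of $I_j$ is kept with probability $k_{j+1}/k_j$. By (3), the conditional expectation is
$$\frac{\rho_{j+1}}{k_{j+1}}\cdot\frac{k_{j+1}}{k_j}\cdot2^{-L_j}\|u-v\|_1=D_j(u,v).\qquad∎$$

Let $Y_j$ be the multiset of endpoints of the matched pairs $(a,b)$ with $\Psi_j(a)\ne\Psi_j(b)$, and let $Y_{-1}=A\cup B$. Claim 7 gives $Y_j\subseteq Y_{j-1}$. All other matched pairs cancel in $\nu_j$. Hence $\nu_j$ is supported on $\Psi_j(Y_j)$, and $|\nu_j|\le|Y_j|$.

**Claim 8.** *With probability $1-o(1)$, for every $0\le j\le J$ we have $|Y_j|\le N_j/2$ and*
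$$D_j(\Psi_jx,\Psi_jy)\ge\gamma\|x-y\|_p-\rho_j\qquad\text{for all }x,y\in Y_{j-1}.\tag{5}$$

*Proof.* A separated pair has $D_j$-distance at least $\rho_j/k_j$. Claim 7 therefore gives $\mathrm E|Y_j|\le2\beta k_j/\rho_j=2\beta k_j2^{-k_j}N_j$. The size bounds follow from Markov's inequality and (4).

For (5) it suffices to show that $\sum_{i\in I_j}|\langle g_i,x-y\rangle|\ge\gamma k_j\|x-y\|_p$. Condition on the index sets. Fix a pair $x\ne y$ and a set of $t\ge k_j/2$ coordinates. By the density bound and the volume of the $\ell_1$ ball, the sum over these coordinates alone falls short with probability at most
$$\frac{(2\gamma k_j/\pi)^t}{t!}\le(4\gamma)^{k_j/2}.$$
For $j=0$, a union bound over $4n^2$ pairs finishes the proof.

For $j\ge1$, write $Y_{j-1}=\bigcup_{i\in I_{j-1}}Y^i$. Here $Y^i$ consists of the endpoints of the matched pairs separated by coordinate $i$ of $\Psi_{j-1}$. It depends only on $(g_i,z_i)$.

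Fix $i,i'$ and condition on $(g_i,z_i,g_{i'},z_{i'})$. The set $Y^i\times Y^{i'}$ is now fixed, and the coordinates in $I_j\setminus\{i,i'\}$ are still independent. If both $Y^i$ and $Y^{i'}$ have size at most $N_{j-1}$, we take a union bound over their pairs using these coordinates. Sum over $i,i'$ and use $k_{j-1}\le2k_j$. The probability that the size bound holds and (5) fails is at most
$$k_{j-1}^2N_{j-1}^2(4\gamma)^{k_j/2}\le4k_j^2\,2^{-Ck_j}.$$
These terms sum to $o(1)$ by (4). ∎

*Proof of Lemma 6.* Item 1 follows from Claim 8. Mapping the optimal matching by $\Psi_j$ shows that $\mathrm EW_j\le\beta\,\mathrm{OPT}$. So item 2 fails with probability at most $0.1$.

For item 3, suppose that $\mathrm{OPT}>1/2$. Since $\mathrm{OPT}\le1$, truncating distances at $2$ does not change the optimal matching cost. Kantorovich duality for the truncated metric gives a 1-Lipschitz $f$ with $|f|\le1$ and $\langle f,\mu\rangle=\mathrm{OPT}$. Transfer it to each window by setting
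$$f_j(u)=\min\Big\{\gamma,\ \min_{x\in Y_{j-1}}\big(\gamma f(x)+D_j(u,\Psi_jx)\big)\Big\}.$$
This function is 1-Lipschitz for $D_j$, and $|f_j|\le\gamma$. On the event of Claim 8, inequality (5) gives
$$\gamma f(x)-\rho_j\le f_j(\Psi_jx)\le\gamma f(x)\qquad(x\in Y_{j-1}).\tag{6}$$
In particular,
$$\gamma/4\le\gamma\,\mathrm{OPT}-n\rho_0\le\langle f_0,\nu_0\rangle=\sum_{j<J}\langle f_j-f_{j+1}\circ\Phi_j,\nu_j\rangle+\langle f_J,\nu_J\rangle.\tag{7}$$

For $j<J$, choose an optimal decomposition $(w,\eta)$ for $W_j$ in (1) that uses only the support of $\nu_j$ and depends only on $\nu_j$. Define
$$\Xi_j=\sum_{u,v}w_{uv}\big(D_j(u,v)+D_{j+1}(\Phi_ju,\Phi_jv)\big)+\rho_{j+1}|\eta|,$$
and put $\Xi_J=W_J$. Claim 7 gives $\mathrm E[\Xi_j\mid\mathcal F_j]\le2W_j$.

The support of $\nu_j$ lies in $\Psi_j(Y_j)$, and (6) applies to points of $Y_j$ with both indices $j$ and $j+1$. Hence $|f_j-f_{j+1}\circ\Phi_j|\le\rho_{j+1}$ on that support. It follows that term $j$ on the right of (7) is at most $\Xi_j$, including for $j=J$. So $\sum_j\Xi_j\ge\gamma/4$ on the event of Claim 8.

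We finish with a standard stopping argument. Let $b=\gamma/100$, and let $\chi_j$ be the indicator of $W_0+\dots+W_j\le b$. It is $\mathcal F_j$-measurable, so
$$\mathrm E\sum_j\chi_j\Xi_j\le2\,\mathrm E\sum_j\chi_jW_j\le2b .$$
If the event of Claim 8 holds and $\sum_jW_j\le b$, then $\sum_j\chi_j\Xi_j\ge\gamma/4$. By Markov's inequality this has probability at most $0.08$. The total failure probability is at most $0.18+o(1)$. ∎

*Correctness in Theorem 4.* Condition on the initial random choices, and assume the event of Lemma 6. Then $X_J=W_J$.

For $j<J$, the number $X_j$ refers to a version of $\nu_j$ that is at most $2T_j$ updates old. This includes the initial value, which is exact for the empty measure. That version has mass at most $N_j/2+2T_j\le N_j$. By (2), its value differs from $W_j$ by at most $2T_j\rho_{j+1}\le2^{-k_j}$. After scaling, the additive error of Lemma 5 is $(\rho_j/k_j)4^{-k_j}N_j\le2^{-k_j}$.

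The queries use fresh randomness, so with high probability all medians satisfy
$$W_j-2^{1-k_j}\le X_j\le O(\log^3k_j)\,(W_j+2^{-k_j}).$$
Summing and using (4),
$$\sum_jW_j-o(1)\le\sum_jX_j\le O((\log\log n)^3)\sum_jW_j+o(1).$$
If $\mathrm{OPT}>1/2$, item 3 shows that the bit is $1$. If the bit is $1$, item 2 shows that $\mathrm{OPT}\ge1/\alpha$ for a suitable $\alpha=O(\beta(\log\log n)^4)$. ∎

### 3.3 Running time

Projecting a point takes time $O(d\log n)$, and updating all the measures takes polylogarithmic time. The choice of $C$ gives $c_1+\frac34(C+1)\le C-3$, that is,
$$2^{c_1k_j}N_j^{3/4}\le T_j .$$
The queries of window $j<J$ therefore cost $O(\log n)$ per update. Since $N_J=\log^{O(1)}n$, the flow problem (1) for the last window can be solved in polylogarithmic time. This completes the proof of Theorem 4. ∎

### 3.4 Boosting and Removing the Guess

For each $V\in\{1,2,4,\dots,2^{\lceil\log(ndU)\rceil}\}$, run $O(\log n)$ independent copies of Theorem 4 and take the majority bit. Report $V/\alpha$ for the largest $V$ whose majority bit is $1$. Report $0$ if there is none.

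With high probability, the majority obeys the guarantee of Theorem 4 for every $V\ge\mathrm{EMD}(A,B)$. If the distance is $0$, we report $0$. Otherwise it is at least $1$, and the smallest guess $V\ge\mathrm{EMD}(A,B)$ has bit $1$. The chosen $V$ is thus at least $\mathrm{EMD}(A,B)$, and its bit certifies that $\mathrm{EMD}(A,B)\ge V/\alpha$. There are $O(\log^2n)$ copies in total, which proves Theorem 1. ∎

## 4 Estimating a Window in Sublinear Time

This section proves Lemma 5. Here and in Section 5, all hidden constants are absolute; in particular, they do not depend on $C$. Since $2^k\ge\log n$, the dimension $k$ is large, and factors $\mathrm{poly}(k,\log n,r)$ are $2^{O(k)}$. We use the following lemma, proved in Section 5.

**Lemma 9 (Local estimator).** *Let $\lambda,w$ be integer measures on $\mathbb Z^k$ with $|\lambda(x)|\le w(x)$ for all $x$ and $|w|\le N\le2^{k^2}$. Suppose an oracle evaluates $\lambda$ and $w$ at any point. Suppose it also supplies samples that equal $x$ with probability $w(x)/N$ and are otherwise empty. For $\epsilon\in(0,1)$, using $2^{O(k)}\mathrm{poly}(1/\epsilon)$ time and oracle calls, one can compute $X$ such that, with probability at least $1-2^{-k}$,*
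$$\|\lambda\|_k-\epsilon N\le X\le O(\log^2k)\|\lambda\|_k+\epsilon N .$$

### 4.1 The Data Structure

A *dyadic cube* of side $2^i$ is a set $2^iu+\{0,\dots,2^i-1\}^k$ with $u\in\mathbb Z^k$. For each $0\le i\le L$, store the support of $\nu$ in a balanced search tree, ordered first by the dyadic cube of side $2^i$ containing the point. Store the values $\nu(x)$ and the subtree sums of $|\nu(x)|$. Path copying keeps earlier versions accessible, and an update takes time $\mathrm{poly}(k,\log n)$.

These trees let us find the mass of a cube and list its support points. When $|\nu|\le N$, they also let us make a *draw*, which returns $x$ with probability $|\nu(x)|/N$ and is otherwise empty.

### 4.2 Three Ranges of Scales

Fix $\nu$ with $|\nu|\le N$. A dyadic cube of side at most $2^L$ is *heavy* if its mass exceeds $\sqrt N$. There are at most $(L+1)\sqrt N$ heavy cubes. Define
$$\sigma(x)=\min\Big\{r,\ \min_{Q\text{ heavy}}\max\{\mathrm{dist}(x,Q),\,k\cdot\mathrm{side}(Q)\}\Big\}.$$
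This function is 1-Lipschitz and takes values in $[k,r]$.

A query chooses $\theta\in[0,1)$ and $z\in\{0,\dots,2^L-1\}^k$ uniformly and independently. The *level* of a point is
$$\ell(x)=\lfloor\log(\sigma(x)/k)+\theta\rfloor\in\{0,\dots,L\}.$$
Thus $\sigma(x)/2<k2^{\ell(x)}<2\sigma(x)$, and $\ell(x)=L$ whenever $\sigma(x)=r$. In this section, $\nu_i$ denotes the restriction of $\nu$ to level $i$.

Let $R_jx=2^j\lfloor(x+z)/2^j\rfloor-z$, and call the fibers of $R_j$ the *$j$-cells*. The cells are nested, $R_{j+1}R_j=R_{j+1}$, and $R_j$ moves a point by at most $k(2^j-1)$. Put $m_i=\max\{0,i-\lceil\log k\rceil\}$, so that $R_{m_i}$ moves a point by at most $2^i$. The coarse, middle and fine parts of $\nu$ are
$$S_{\rm c}=\Big\|\sum_{i<L}R_i\nu_i\Big\|_r,\qquad S_{\rm m}=\sum_{i\le L}\sum_{j=m_i}^{i}\|R_j\nu_i\|_{k2^j},\qquad S_{\rm f}=\sum_{i\le L}\ \sum_{i\text{-cells }Q}\big\|(\nu_i-R_{m_i}\nu_i)|_Q\big\|_r .$$

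**Claim 10.** *For all $\theta,z$ we have $\|\nu\|_r\le S_{\rm c}+3S_{\rm m}+S_{\rm f}$. Moreover, $\mathrm E[S_{\rm c}+S_{\rm m}+S_{\rm f}]=O(\log k)\|\nu\|_r$.*

*Proof.* Write
$$\nu_i=(\nu_i-R_{m_i}\nu_i)+\sum_{j=m_i}^{i-1}(R_j\nu_i-R_{j+1}\nu_i)+R_i\nu_i .$$
On the image of $R_j$, the map $R_{j+1}$ is 2-Lipschitz and moves points by at most $k2^j$. So for 1-Lipschitz $f$, the function $f-f\circ R_{j+1}$ is 3-Lipschitz and bounded by $k2^j$ on that image. Hence
$$\|R_j\nu_i-R_{j+1}\nu_i\|_r\le3\|R_j\nu_i\|_{k2^j}.$$
The first statement now follows from the triangle inequality, because $\|R_L\nu_L\|_r$ is the term $i=j=L$ of $S_{\rm m}$.

For the second statement, keep $\sigma$ fixed and regard $S=S_{\rm c}+S_{\rm m}+S_{\rm f}$ as a random seminorm on all measures. Each point has only one level, so $S(\delta_x)=O(r\log k)$. By (1), it remains to show that $\mathrm E\,S(\delta_x-\delta_y)=O(\log k)$ for adjacent $x,y$.

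*Different levels.* This case has probability at most $|\log\sigma(x)-\log\sigma(y)|=O(1/\sigma(x))$. Both $k2^{\ell(x)}$ and $k2^{\ell(y)}$ are $O(\sigma(x))$, so $S_{\rm m}+S_{\rm f}=O(\sigma(x)\log k)$. If both levels are below $L$, then $S_{\rm c}\le1+k2^{\ell(x)}+k2^{\ell(y)}=O(\sigma(x))$. If one level is $L$, then $S_{\rm c}=k2^L=O(\sigma(x))$. This case contributes $O(\log k)$ to the expectation.

*A common level $i$.* Condition on $\theta$. By (3), $\mathrm E\|R_jx-R_jy\|_1=1$ for all $j$. Thus $\mathrm ES_{\rm c}\le1$ and $\mathrm ES_{\rm m}\le\lceil\log k\rceil+1$. If $x$ and $y$ share an $i$-cell, then $S_{\rm f}\le1+\|R_{m_i}x-R_{m_i}y\|_1$. They lie in different $i$-cells with probability $2^{-i}$, and then $S_{\rm f}\le2^{i+1}$. Hence $\mathrm ES_{\rm f}\le4$. ∎

**Claim 11.** *For all $\theta,z$, the following hold.*

1. *The level of a point can be computed in time $2^{O(k)}$.*
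2. *The points $R_{\ell(x)}x$ with $\ell(x)<L$ form a set of size at most $K=2^{O(k)}\sqrt N$.*
3. *The restriction of $\nu_i$ to an $i$-cell has at most $3^k\sqrt N$ support points and can be listed in time $2^{O(k)}\sqrt N$.*

*Proof.* Suppose $\sigma(x)<r$. Let $Q$ be a largest heavy cube attaining $\sigma(x)$, and let $s$ be its side. Then $s<2^L$, so the parent of $Q$ is heavy. If $\mathrm{dist}(x,Q)\ge2ks$, the parent would also attain $\sigma(x)$. Hence $\mathrm{dist}(x,Q)<2ks$. It suffices to inspect the $2^{O(k)}$ such cubes for each side $s$, which proves item 1.

If $\ell(x)=i<L$, then $\sigma(x)<r$. So $x$ is within distance $\sigma(x)$ of a heavy cube of diameter at most $\sigma(x)$. Thus $R_ix$ is within distance $O(k2^i)$ of the lowest corner of that cube. Each heavy cube and each $i$ account for $2^{O(k)}$ such points, which proves item 2.

Item 3 is immediate for $i=0$. A point of level $i\ge1$ has $\sigma(x)>k2^{i-1}$, so its dyadic cube of side $2^{i-1}$ is not heavy. An $i$-cell meets at most $3^k$ cubes of this side. We list the support points of those that are not heavy, and keep the ones that lie in the cell and have level $i$. ∎

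### 4.3 Answering a Query

Let $\epsilon=16^{-k}$. We estimate the three parts separately.

**Coarse part.** Make $t=\lceil K(100r/\epsilon)^2\rceil$ draws. For each returned $x$ with $\ell(x)<L$, place mass $\mathrm{sign}(\nu(x))N/t$ at $R_{\ell(x)}x$. This is an unbiased estimate of $\sum_{i<L}R_i\nu_i$.

At a site that one draw hits with probability $p_u$, the standard deviation is at most $N\sqrt{p_u/t}$. By Cauchy–Schwarz, the expected mass of the error is at most $N\sqrt{K/t}$. So with probability $0.99$, the error has $\|\cdot\|_r$-norm at most $\epsilon N$. Apply Lemma 3 after scaling the masses to integers. In time $2^{O(k)}N^{3/4}$ we obtain
$$\hat S_{\rm c}\in[S_{\rm c}-\epsilon N,\ 5S_{\rm c}+5\epsilon N].$$

**Fine part.** Make a draw. If it returns $x$, let $i=\ell(x)$, let $Q$ be the $i$-cell of $x$, and let $M$ be the mass of $\nu_i|_Q$. Use Claim 11 and Lemma 3 to compute a value $v$ between the term $(i,Q)$ of $S_{\rm f}$ and five times that term. Record $Nv/M$. For an empty draw, record $0$.

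The recorded number has mean in $[S_{\rm f},5S_{\rm f}]$. It is at most $5rN$, because $R_{m_i}$ moves each point by at most $r$. Averaging $O((r/\epsilon)^2)$ records takes time $2^{O(k)}N^{3/4}$. With probability $0.99$ it gives
$$\hat S_{\rm f}\in[S_{\rm f}-\epsilon N,\ 5S_{\rm f}+\epsilon N].$$

**Middle part.** For each pair $(i,j)$ in $S_{\rm m}$, identify the image of $R_j$ with $\mathbb Z^k$ by translating and dividing by $2^j$. Apply Lemma 9 with $\lambda=R_j\nu_i$ and $w=\sum_x|\nu_i(x)|\delta_{R_jx}$, and multiply the answer by $2^j$.

To evaluate $\lambda$ or $w$ at a point, list $\nu_i$ on the $i$-cell containing it. To sample, make a draw and return $R_jx$ if the drawn point $x$ has level $i$. The total time is $2^{O(k)}\sqrt N$. With probability at least $1-(k+1)^22^{-k}$, the sum $\hat S_{\rm m}$ of the answers lies between $S_{\rm m}$ and $O(\log^2k)S_{\rm m}$, up to an additive error $(k+1)^22^k\epsilon N$.

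*Proof of Lemma 5.* Return $\hat S_{\rm c}+3\hat S_{\rm m}+\hat S_{\rm f}$. The additive errors total at most $4^{-k}N$. By Claim 10 and Markov's inequality, $S_{\rm c}+S_{\rm m}+S_{\rm f}=O(\log k)\|\nu\|_r$ with probability $0.9$. Together with the first part of Claim 10, this gives both bounds with probability at least $2/3$. A query that exceeds its time bound has already failed, so we stop it and return $0$. ∎

## 5 Local Access to a Near-Optimal Flow

It remains to prove Lemma 9.

### 5.1 Local Packings

Consider at most $H$ *items* with capacities $c_e>0$, and a family of nonempty sets of items, possibly with repetitions. Each set has size at most $q$. Each item lies in at most $\Delta$ sets, where $2\le\Delta\le H$. A *probe* at an item returns the sets containing it and the capacities of their items. For weights $x_Z\ge0$ on the sets, let $\mathrm{load}(e)=\sum_{Z\ni e}x_Z$.

**Lemma 12.** *There are random weights $x_Z\ge0$ such that, with probability at least $1-1/H$:*

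1. *every item satisfies $\mathrm{load}(e)\le c_e$;*
2. *every set contains an item with $\mathrm{load}(e)\ge c_e/16$;*
3. *any $x_Z$ can be computed with $(2q\log H)^{O(\log\Delta)}$ probes and $\mathrm{poly}(q\Delta)$ operations per probe, given access to the random choices.*

*Proof.* Let $T=\lceil\log\Delta\rceil$, and let $P$ be a large constant times $\log^3H$. Initially all items are *open*. In round $t=0,\dots,T$, a set is *active* if all its items are open at the start of the round. Each active set $Z$ increases its weight by
$$a_{Z,t}=2^{t-T-3}\min_{e\in Z}c_e .$$

Independently *mark* each triple $(e,Z,t)$ with $e\in Z$, with probability $p_{e,Z,t}=\min\{1,Pa_{Z,t}/c_e\}$. Each item $e$ keeps an estimate of its load. In round $t$, the estimate increases by $a_{Z,t}/p_{e,Z,t}$ for each active $Z$ with $(e,Z,t)$ marked. The item closes at the end of the first round in which its estimate reaches $c_e/8$.

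Call a round *accurate* if, for every item, the estimated and true increments differ by at most $c_e/(16(T+1))$. Suppose all rounds before $t$ are accurate. We claim that every load is at most $c_e$ after round $t$. Round $0$ adds at most $c_e/8$. In a later round, a closed item receives nothing, and an open item starts with load at most $3c_e/16$. Its increment is at most twice that of the previous round, so its load stays at most $9c_e/16$.

Condition on such a history. It determines the active sets of round $t$, and it is independent of the marks of rounds $t'\ge t$. The non-deterministic summands in an estimated increment are independent, are at most $c_e/P$, and have total mean at most $c_e$. By Bernstein's inequality, a given item violates accuracy with probability at most $2e^{-\Omega(P/T^2)}$.

For $t'\ge t$, consider also the number of sets $Z$ that are active in round $t$ and have $(e,Z,t')$ marked. Its conditional mean is at most $P2^{t'-t}$. It exceeds $2P2^{t'-t}$ with probability at most $e^{-P/3}$. By a union bound, with probability $1-1/H$ all rounds are accurate and none of these counts is exceeded. This gives item 1.

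A set that is inactive in round $T$ contains a closed item, whose load is at least $c_e/16$. A set that is active in round $T$ puts load at least $c_e/8$ on its item $e$ of smallest capacity. This gives item 2.

For item 3, let $\tau_t$ bound the number of probes needed to compute an item's estimate after round $t$. First compute its estimate after round $t-1$. Then take each set marked for this item in round $t$. For $s=0,\dots,t-1$, compute the estimates of the set's items after round $s$, stopping as soon as one of them is closed. Only sets active in round $s$ reach step $s$. Hence $\tau_0=1$ and
$$\tau_t\le1+\tau_{t-1}+2Pq\sum_{s<t}2^{t-s}\tau_s .$$
By induction, $\tau_t\le(10Pq)^t$. A weight $x_Z$ is determined by at most $qT$ such estimates. ∎

### 5.2 Improving a Flow

For an integer $h\ge1$, let $G_h$ be the lattice graph on $\mathbb Z^k$ with unit lengths, together with an *apex* joined to every lattice point by an edge of length $h$. A finitely supported flow $\phi$ *routes* $\lambda$ if its net outflow at each lattice point $x$ is $\lambda(x)$. Its cost is $\sum_e\mathrm{len}(e)|\phi_e|$. By (1), the minimum cost is $\|\lambda\|_h$.

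Fix a flow $\phi$ that routes $\lambda$. A *move* is a pair $(\mathcal C,Z)$ such that:

- $\mathcal C$ is a simple directed cycle of length at most $12h$;
- $Z$ is a set of edges of $\mathcal C$ on which $\phi$ is nonzero and has the direction of $\mathcal C$;
- $\mathrm{len}(Z)\ge\frac23\mathrm{len}(\mathcal C)$.

Apply Lemma 12 with the support of $\phi$ as the items, capacities $|\phi_e|$, and one set $Z$ for each move. An *improvement step* subtracts $x_Z$ units of flow around $\mathcal C$ for every move. The resulting flow $\phi'$ still routes $\lambda$.

**Claim 13.** *If items 1 and 2 of Lemma 12 hold, then*
$$\mathrm{cost}(\phi')-23\|\lambda\|_h\le\Big(1-\frac1{704}\Big)\big(\mathrm{cost}(\phi)-23\|\lambda\|_h\big).$$

*Proof.* Let $\Lambda=\sum_e\mathrm{len}(e)\,\mathrm{load}(e)$. By item 1, the subtractions on the sets $Z$ reduce the cost by exactly $\Lambda$. Since $\mathrm{len}(\mathcal C\setminus Z)\le\mathrm{len}(Z)/2$, the remaining subtractions increase it by at most $\Lambda/2$. So $\mathrm{cost}(\phi')\le\mathrm{cost}(\phi)-\Lambda/2$.

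Let $\phi^*$ be an optimal flow. Call an edge *good* if $|\phi_e|>|\phi^*_e|$ and $\mathrm{load}(e)<|\phi_e|/16$, and *bad* otherwise. On a good edge, $\phi-\phi^*$ has the direction of $\phi$. By item 2, no move has a set $Z$ consisting only of good edges. A bad edge satisfies
$$|\phi_e-\phi_e^*|\le2|\phi_e^*|+32\,\mathrm{load}(e).$$

Decompose the circulation $\phi-\phi^*$ into weighted simple cycles that agree with its direction on every edge. We claim that at least $1/11$ of the length of each cycle is bad.

In a cycle of length at most $12h$, more than a third of the length is bad. Otherwise its good edges would form a move.

A longer cycle has at most two apex edges, and its lattice edges form a path or a cycle with more than $10h$ edges. Cut these into $t\ge1$ paths of exactly $10h$ edges and a shorter remainder. Closing one such path through the apex gives a simple cycle of length $12h$. The path must therefore have fewer than $8h$ good edges, and hence more than $2h$ bad edges. The whole cycle has length at most $10ht+12h\le22ht$, which proves the claim.

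Summing over the cycles,
$$\mathrm{cost}(\phi)-\|\lambda\|_h\le\mathrm{cost}(\phi-\phi^*)\le11\,(2\|\lambda\|_h+32\Lambda).$$
Thus $\Lambda/2\ge(\mathrm{cost}(\phi)-23\|\lambda\|_h)/704$. ∎

### 5.3 Proof of Lemma 9

**The flow.** Let $h^*$ be the largest power of two that is at most $k/\log^2k$. Start in $G_1$ with the flow that uses only apex edges. Its cost is $|\lambda|$, which is at most twice the optimum, as the test function $\mathrm{sign}(\lambda)/2$ shows.

For $h=2,4,\dots,h^*$, view the current flow as a flow in $G_h$ and apply a fixed constant number of improvement steps, each with independent randomness. We maintain the invariant that the cost after these steps is at most $24\|\lambda\|_h$. Doubling $h$ at most doubles the cost and does not decrease the optimum, so each stage starts with ratio at most $48$. By Claim 13, a constant number of steps restores ratio $24$.

By (2), the final flow $\phi$ satisfies
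$$\|\lambda\|_k\le(k/h^*)\,\mathrm{cost}(\phi)\le O(\log^2k)\|\lambda\|_k .\tag{8}$$
The values of $h$ over all steps sum to $O(h^*)$.

**Support and size.** *Locate* each edge at its lexicographically smallest lattice endpoint. In a step with parameter $h$, each edge lies on the cycles of at most $\Delta=k^{O(h)}$ moves, and each move has at most $q=12h$ edges. All edges of a move are located within distance $12h$ of each other.

The weight of a move is at most the capacity of any of its items. Hence $|\phi'_e|\le(1+\Delta)\max_{e'}|\phi_{e'}|$, where $e'$ ranges over the edges located within distance $12h$ of $e$. By induction, there is a radius $s=O(h^*)$ such that every flow in the construction satisfies
$$|\phi_e|\le k^{O(h^*)}\,w(\mathrm{Ball}(e,s)),\tag{9}$$
where the ball is centered at the location of $e$.

Each flow therefore has at most $Nk^{O(h^*)}\le H:=2^{2k^2}$ nonzero edges. We use this $H$ in Lemma 12. All $O(\log k)$ steps succeed except with probability $O(\log k)/H$.

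**Local evaluation.** We never construct these flows. We evaluate them recursively, generating each random mark when it is first needed and storing it. A probe can be answered by evaluating the preceding flow on $k^{O(h)}$ edges. By Lemma 12, one value after a step with parameter $h$ needs
$$k^{O(h)}\,(2q\log H)^{O(\log\Delta)}=2^{O(h\log^2k)}$$
operations and values of the preceding flow. Multiplying over all steps, one value of the final flow needs $2^{O(h^*\log^2k)}=2^{O(k)}$ operations and oracle calls.

**Estimating the cost.** Take a sample $x$ from the oracle. Choose a uniform edge among the $m=k^{O(h^*)}$ edges located within distance $s$ of $x$; this number does not depend on $x$. An edge $e$ is chosen with probability
$$\pi_e=\frac{w(\mathrm{Ball}(e,s))}{mN},$$
which we can compute with $2^{O(k)}$ oracle calls. Record $(k/h^*)\,\mathrm{len}(e)|\phi_e|/\pi_e$, or $0$ if the sample was empty.

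By (9), every edge carrying flow has $\pi_e>0$, and the recorded number lies in $[0,2^{O(k)}N]$. Its mean is $(k/h^*)\,\mathrm{cost}(\phi)$. By Hoeffding's inequality, the average of $2^{O(k)}/\epsilon^2$ records is within $\epsilon N$ of this mean with probability at least $1-2^{-k-1}$. Together with (8), this proves the lemma. ∎
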